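# ROBUST PCA OF INCOHERENT MATRICES IN $\tilde{\mathcal O}(nd+(\mu r)^\omega)$ TIME (RIDGEROP)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust PCA (RPCA) asks for the low-rank part and the sparse part of an $n\times d$ data matrix. The usual target for its speed has been $\mathcal O(ndr)$, the cost of a rank-$r$ SVD. We show that one can go well below this target. We use the standard worst-case assumptions: the low-rank part is $\mu$-incoherent, and at most a $1/(256\mu r)$ fraction of each row and column is corrupted, which is optimal up to the constant. A randomized algorithm, RidgeRoP, then recovers both parts to any accuracy in $\tilde{\mathcal O}(nd+(\mu r)^\omega)$ arithmetic operations, where $\omega\le3$ is the exponent of matrix multiplication. This is nearly linear in the input size whenever $\mu r\le(nd)^{1/\omega}$, for every condition number. A second implementation is nearly linear at every rank if the condition number is bounded. The low-rank part alone is found, in factored form, in $\tilde{\mathcal O}((n+d)\mu r+(\mu r)^\omega)$ operations. The algorithm needs no initial estimate and no lower bound on outlier magnitudes, and it is stable under small dense noise. Removing the additive term would give a nearly quadratic algorithm for evaluating $c'A^{-1}b$ for dense, polynomially conditioned $A$.

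***Index Terms*—** Robust PCA, nearly linear time, ridge regression

## 1. INTRODUCTION

In Robust Principal Components Analysis (RPCA), a low-rank matrix must be recovered after a few of its entries have been changed by arbitrary amounts [1, 2, 3]. In a video, for example, the columns are frames, the low-rank part is the background, and the changed entries are the foreground. Provable algorithms have become steadily faster [4, 5, 6, 7]. In their paper on MERoP, Narayanamurthy and Vaswani [7] ask how few samples and how little memory RPCA needs, and whether it can be made about as fast as a rank-$r$ SVD. They reach that speed by assuming random data, a good initial subspace and large outliers. This work shows that, under the standard assumptions alone and for a wide range of ranks, removing the outliers costs little more than reading the data.

**Problem Statement.** We observe frames $y_t=\ell_t+x_t+w_t\in\mathbb R^n$ for $t=1,\dots,d$. In matrix form,
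$$Y=L+X+W. \tag{1}$$
Here $L$ has rank $r\ge1$ and reduced SVD $P\Sigma V'$, the outlier matrix $X$ is sparse, and $W$ is small dense noise, possibly zero. These matrices may depend on one another in any way, but are fixed before the algorithm makes its random choices. The goal is to estimate $X$ and $L$.

We write $'$ for transpose, $\|\cdot\|$ for the $l_2$ and spectral norms, and $\|\cdot\|_{\max}$ for the largest absolute entry. Subscripts select columns, as in $M_{\mathcal J}$, and superscripts select rows, as in $M^{\mathcal I}$ or $M^i$. Let $N=n+d$ and $\kappa=\sigma_1(L)/\sigma_r(L)$. Subspace error is measured by $\sin\theta_{\max}(\hat P,P)=\|(I-\hat P\hat P')P\|$.

Time means the number of exact arithmetic operations. We fix any $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in time $\mathcal O(m^\omega)$. Given a bound $\ell_{\max}\ge\|L\|_{\max}$ and an accuracy $\varepsilon$, the notation $\tilde{\mathcal O}$ hides a fixed power of $\log(N\ell_{\max}/\varepsilon)$.

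**Contributions.** We propose RidgeRoP (Ridge-based Robust PCA). Suppose that $L$ is $\mu$-incoherent, that the outlier fraction in each row and column is at most $1/(256\mu r)$, and that the noise is small. We prove the following.

(i) RidgeRoP recovers $X$ and $L$ in time $\tilde{\mathcal O}(nd+(\mu r)^\omega)$. For $n=d$ and bounded $\mu$, this is nearly linear up to rank $n^{2/3}$ with schoolbook multiplication, and up to rank $n^{0.84}$ with fast multiplication. With a different linear solver, the time is $\tilde{\mathcal O}(\min(\kappa,r)\,nd)$ at every rank.

(ii) A factored estimate of $L$ is obtained from $\mathcal O(\mu r\log N)$ columns and as many rows, whatever the accuracy. Apart from the term $(\mu r)^\omega$, the time is nearly linear in the number of entries read.

(iii) If the frames arrive in random order, one pass and $\tilde{\mathcal O}(n\mu r)$ memory suffice.

(iv) An instance of side $\mathcal O(r)$ with a single outlier can encode $c'A^{-1}b$ for a general $r\times r$ matrix $A$. This explains the additive term.

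We do not obtain MERoP's constant outlier fraction per row. Under incoherence alone that is impossible [4].

## 2. ALGORITHM AND MAIN RESULT

### 2.1. RidgeRoP Algorithm

Put $\rho:=\mu r$. Let $\mathrm{HT}_\zeta$ set to zero every entry of absolute value at most $\zeta$. The constants $c_1,c_2$ below are absolute.

---
**Algorithm 1** RidgeRoP

1. **Input:** $Y,\rho,\ell_{\max},\varepsilon$. **Output:** $\hat X,\hat L$.
2. **Parameters:** $m\leftarrow\min(d,\lceil c_1\rho\log N\rceil)$, $K\leftarrow\lceil\log_2(4\ell_{\max}/\varepsilon)\rceil$, $q\leftarrow\lceil c_2\log N\log(NK)\rceil$.
3. Shuffle the frames and cut them into $\lceil d/m\rceil$ batches of $m$ consecutive frames. The last batch may overlap the one before it.
4. **for** each batch $\mathcal J$ **do**
5. &emsp; $\tau\leftarrow2^K\varepsilon$; $\ \hat X_{\mathcal J}\leftarrow\mathrm{HT}_{\tau/2}(Y_{\mathcal J})$.
6. &emsp; **for** $K$ stages **do**
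7. &emsp;&emsp; $M\leftarrow Y_{\mathcal J}-\hat X_{\mathcal J}$; $\ \lambda\leftarrow\tau\sqrt{nm}/(20\rho)$.
8. &emsp;&emsp; Draw a fresh $m\times q$ matrix $S$ of independent uniform signs.
9. &emsp;&emsp; Compute $U\approx\lambda^2(MM'+\lambda^2I)^{-1}(MS)$, with $l_2$ error at most $\tau/100$ in each column.
10. &emsp;&emsp; $\hat X_{\mathcal J}\leftarrow\mathrm{HT}_{\tau/4}(\hat X_{\mathcal J}+US'/q)$; $\ \tau\leftarrow\tau/2$.
11. $\hat L\leftarrow Y-\hat X$.

---

MERoP exposes the outliers by multiplying each frame by $I-\hat P\hat P'$, where $\hat P$ is a subspace estimate. This product alone costs $nr$ per frame. Algorithm 1 avoids it in two steps.

First, it keeps no subspace estimate. It uses the *ridge residual* of the partly cleaned batch $M$,
$$R:=\lambda^2(MM'+\lambda^2I)^{-1}M.$$
We choose $\lambda$ somewhat larger than the spectral norm of the remaining outliers. These then pass into $R$ almost unchanged, while the low-rank part is reduced to a matrix with small entries, whatever its singular values are (Lemma 4.1).

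Second, it never computes $R$. A row of a batch contains only $\mathcal O(\log N)$ outliers, so each row of $R$ has small $l_2$ norm. All entries of $R$ can therefore be estimated from polylogarithmically many products $Rs$ with random sign vectors $s$. Each product is one ridge regression, which takes nearly linear time after preconditioning. The preconditioners are shared between batches.

### 2.2. Assumptions and Main Result

**Incoherence.** We assume that
$$\max_i\|P^i\|^2\le\frac{\mu r}{n},\qquad\max_t\|V^t\|^2\le\frac{\mu r}{d}. \tag{2}$$
This forces $\rho\ge r$. The algorithm needs only $\rho$, and not $\mu$ and $r$ separately.

**Bound on outlier fractions.** Let max-outlier-frac-row and max-outlier-frac-col be the largest fractions of nonzero entries in a row and in a column of $X$. We assume $\rho\le\min(n,d)$ throughout, since otherwise the bound below permits no outliers.

**Theorem 2.1 (Static RPCA).** *Pick $0<\varepsilon\le\ell_{\max}$. Assume that*

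1. *$L$ satisfies (2),*
2. *max-outlier-frac-row and max-outlier-frac-col are at most $1/(256\rho)$,*
3. *$\|W\|_{\max}\le\varepsilon/(2000\rho)$.*

*Then, with probability at least $1-N^{-10}$, Algorithm 1 returns*
$$\operatorname{supp}\hat X\subseteq\operatorname{supp}X,\qquad\|\hat X-X\|_{\max}\le\varepsilon, \tag{3}$$
*and hence $\|\hat L-L\|_{\max}\le2\varepsilon$ and $\|\hat L-L\|\le\varepsilon\sqrt{nd}/(120\rho)$. Depending on how line 9 is implemented, its running time is*
$$\text{(a) }\ \tilde{\mathcal O}(nd+\rho^\omega)\qquad\text{or}\qquad\text{(b) }\ \tilde{\mathcal O}(\min(\kappa,r)\,nd).$$

**Theorem 2.2 (Low-rank part only).** *Under the same assumptions, one can read $\mathcal O(\rho\log N)$ random columns and rows of $Y$ and, in time $\tilde{\mathcal O}((n+d)\rho+\rho^\omega)$, compute factors $\hat C,Z,\hat D$ with inner dimensions $\mathcal O(\rho\log N)$ such that, with probability at least $1-N^{-10}$,*
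$$\|\hat CZ\hat D-L\|\le\frac{\varepsilon\sqrt{nd}}{9\rho},\qquad\sin\theta_{\max}(\hat P,P)\le\frac{\varepsilon\sqrt{nd}}{40\rho\,\sigma_r(L)}.$$
*Here $\hat P$ denotes the top $r$ left singular vectors of $\hat C$. Computing $\hat P$ from $\hat C$ is not included in the time bound.*

Call a batch $\mathcal J$ of $m$ frames *regular* if two conditions hold. First, the reduced SVD $L_{\mathcal J}=P_0\Sigma_0V_0'$ satisfies
$$\max_i\|P_0^i\|^2\le2\rho/n,\qquad\max_t\|V_0^t\|^2\le2\rho/m. \tag{4}$$
Second, the outlier fraction in each row and column of $X_{\mathcal J}$ is at most $1/(128\rho)$.

**Theorem 2.3 (Online and dynamic RPCA).** *Without the shuffle, Algorithm 1 runs in one pass, with delay $m$ and memory $\tilde{\mathcal O}(n\rho)$.*

*(i) If the frames arrive in uniformly random order, Theorem 2.1 holds unchanged.*

*(ii) For a fixed order, assume only that every batch is regular and that assumption 3 holds. The subspaces of different batches may be unrelated. Then (3) holds with probability at least $1-N^{-10}$, in amortized time $\tilde{\mathcal O}(n+\rho^{\omega-1})$ per frame.*

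Any algorithm must read $\Omega(nd)$ entries to find one outlier at a random position. The next statement concerns the additive term and the noise level.

**Proposition 2.4.** *Consider instances that satisfy assumptions 1 and 2, with $n=d=256r+1$, $\mu\le2$ and at most one outlier.*

*(i) Let $A$ be $r\times r$ with singular values in $[1/\kappa_0,1]$, and let $b,c$ be unit vectors. In time $\mathcal O(r^2)$ one can write down such a $Y$, with $W=0$, $\ell_{\max}=1$ and $\kappa\le2\kappa_0$, whose outlier equals $-c'A^{-1}b/\kappa_0^2$.*

*(ii) For $0<\nu\le1/r$, there are two such instances with $\|W\|_{\max}\le\nu$ and the same $Y$ whose outliers differ by at least $r\nu/2$.*

*Proof:* All four statements are proved in Section 4.

**Remark 2.5 (Tightness).** By (i), a bound of $\tilde{\mathcal O}(nd)$ for all ranks and condition numbers would evaluate $c'A^{-1}b$ in time $\tilde{\mathcal O}(r^2)$ for polynomially conditioned $A$. We know of no such algorithm. On these instances, bounds (a) and (b) reduce to the classical costs $r^\omega$ and $\kappa r^2$ of solving one linear system. By (ii), the factor $\rho$ in assumption 3 has the optimal order when $\mu$ is bounded.

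## 3. DISCUSSION

**Table 1:** Guarantees for outliers with arbitrary supports. We take $\mu=\mathcal O(1)$, omit constants and logarithms, and omit the dependence of MERoP on the condition number.

| Algorithm | Outlier fraction | Extra assumptions | Output | Time |
|---|---|---|---|---|
| PCP [3] | $1/r$ | none | $L,X$ | $nd^2/\varepsilon$ |
| AltProj [4] | $1/r$ | none | $L,X$ | $ndr^2$ |
| RPCA-GD [5] | $1/(r^{1.5}\mathrm{poly}(\kappa))$ | none | $L,X$ | $\kappa ndr$ |
| MERoP [7] | row: constant; column: $1/r$ | random data, initialization, large outliers | $L,X$ | $ndr$ |
| **Theorem 2.1** | $1/r$ | none | $L,X$ | $\min(nd+r^\omega,\ \kappa nd)$ |
| PG-RMC [6] | $1/r$ | $d\approx n$ | factored $L$ | $nr^3$ |
| MERoP-only-PCA [7] | as for MERoP | as for MERoP | basis $\hat P$ | $nr^2$ |
| **Theorem 2.2** | $1/r$ | none | factored $L$ | $(n+d)r+r^\omega$ |

The first guarantees for RPCA were for convex programs [1, 2], and the optimal worst-case outlier fraction was reached in [3]. AltProj [4] matched this fraction with a faster non-convex method. RPCA-GD [5] saved a factor $r$ in time, but tolerates fewer outliers and depends on $\kappa$. MERoP and its tracking extension [7, 8] run at SVD speed and tolerate more outliers per row, under the extra assumptions in Table 1. PG-RMC [6] samples entries and returns $L$ in factored form. Kelner et al. [9] note that its operation count presumes an exact SVD routine that runs in sublinear time.

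Applying RPCA to sampled columns and rows and then combining the results is the approach of [10, 11, 12]. Theorem 2.2 follows the robust CUR scheme of [11], with a regularized middle factor in the spirit of [13]. What changes is the cost of cleaning the samples. Those works use rank-$r$ computations on blocks with about $r$ columns, which cost at least $r^2$ per row with standard multiplication.

To obtain $X$, all of these methods form a dense low-rank estimate and subtract it from $Y$. Fast rectangular multiplication does this step in time $n^{2+o(1)}$ when $n=d$ and $r\le n^{0.32}$ [14]. In that range, an almost linear bound could therefore be assembled from sampling and fast multiplication. RidgeRoP never forms the product. To our knowledge, it gives the first nearly linear bound under these assumptions that reaches ranks beyond $\sqrt n$, and the first at polynomial rank that needs no fast multiplication.

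Several ingredients are borrowed. The thresholding invariant (6) and the power-series bound on row norms in Lemma 4.1 come from the analysis of AltProj [4]. Ridge regression was used as a soft projection onto principal components by Frostig et al. [15], and the same weight matrix appears in reweighted least squares for rank minimization [16]. Random probes were used to find a few large or wrong entries of a matrix product in [17, 18], where the factors are known. Preconditioning by a sketch is due to Rokhlin and Tygert [19]. The main new step is Lemma 4.1, an element-wise bound on the ridge residual that holds for all singular values of $L$. It replaces the stages over the rank in [4], and it is also what makes a few probes sufficient.

Our results are theoretical. We have not optimized the constants or logarithmic factors, analyzed rounding errors, or run experiments.

## 4. PROOFS

### 4.1. An element-wise bound on the ridge residual

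Call an $n\times m$ matrix $F$ *$\eta$-light* if its absolute row sums are at most $\eta m$ and its absolute column sums are at most $\eta n$. The squared spectral norm is at most the product of the largest such sums, so $\|F\|\le\eta\sqrt{nm}$.

**Lemma 4.1.** *Let $L_0=P_0\Sigma_0V_0'$ satisfy (4), and let $F$ be $\eta$-light with $\eta>0$. Put $\lambda=6\eta\sqrt{nm}$, $M=L_0+F$ and $R=\lambda^2(MM'+\lambda^2I)^{-1}M$. Then, for every row $i$,*
$$\|R-F\|_{\max}\le\frac{\|F\|_{\max}}{35}+18\rho\eta,\qquad\|R^i\|\le\|F^i\|+11\eta\sqrt{\rho m}.$$

*Proof.* Both claims are homogeneous in $(L_0,F,\eta)$, so assume $\lambda=1$. Then $\eta\sqrt{nm}=1/6$ and $\|F\|\le1/6$. For an $n\times m$ matrix $B$, define the skew-symmetric matrix
$$B^\sharp=\begin{bmatrix}0&B\\-B'&0\end{bmatrix}.$$
Direct multiplication shows that
$$(I+B^\sharp)^{-1}=\begin{bmatrix}(I+BB')^{-1}&-(I+BB')^{-1}B\\B'(I+BB')^{-1}&(I+B'B)^{-1}\end{bmatrix}.$$
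Let $G=(I+F^\sharp)^{-1}$. Skew-symmetry gives $\|G\|\le1$. By the display, the symmetric part of $G$ is block diagonal and is at least $\frac{36}{37}I$.

*Separating the low-rank part.* Let $Q=\operatorname{diag}(P_0,V_0)$, so that $L_0^\sharp=Q\Sigma_0^\sharp Q'$. Put $H=(\Sigma_0^\sharp)^{-1}+Q'GQ$. The first summand is skew-symmetric, so $v'Hv\ge\frac{36}{37}\|v\|^2$ for all $v$. Hence $\|H^{-1}\|\le37/36$, whatever $\Sigma_0$ is. The Woodbury identity gives
$$(I+M^\sharp)^{-1}=G-GQH^{-1}Q'G.$$
Comparing upper right blocks,
$$R=(I+FF')^{-1}F+\Delta, \tag{5}$$
where $\Delta$ is the upper right block of $(GQ)H^{-1}(G'Q)'$. If $L_0=0$, then (5) holds with $\Delta=0$.

*Bounding $\Delta$.* Let $w\in\mathbb R^{n+m}$ have its first $n$ entries equal to $\sqrt{2\rho/n}$ and its last $m$ entries equal to $\sqrt{2\rho/m}$. By (4), row $j$ of $Q$ has norm at most $w_j$. Lightness gives $|F^\sharp|w\le w/6$ entry by entry, where $|\cdot|$ takes absolute values of entries. For instance,
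$$\eta m\sqrt{2\rho/m}=\eta\sqrt{nm}\,\sqrt{2\rho/n}.$$
By induction, row $j$ of $(F^\sharp)^kQ$ has norm at most $6^{-k}w_j$. Since $G=\sum_{k\ge0}(-F^\sharp)^k$ and $G'=\sum_{k\ge0}(F^\sharp)^k$, row $j$ of each of $GQ$ and $G'Q$ has norm at most $\frac65w_j$. Using $1/\sqrt{nm}=6\eta$ and $\|G'Q\|\le1$, we get
$$\|\Delta\|_{\max}\le\frac{36}{25}\cdot\frac{37}{36}\cdot\frac{2\rho}{\sqrt{nm}}\le18\rho\eta,\qquad\|\Delta^i\|\le\frac65\cdot\frac{37}{36}\sqrt{\frac{2\rho}n}\le11\eta\sqrt{\rho m}.$$

*Bounding the first term of (5).* This term equals $\sum_{k\ge0}(-FF')^kF$. The absolute row sums of $FF'$ are at most $\eta^2nm=1/36$, so the term differs from $F$ by at most $\|F\|_{\max}/35$ in each entry. It also equals $F(I+F'F)^{-1}$, so its row $i$ has norm at most $\|F^i\|$. ∎

### 4.2. Each stage halves the error

The algorithm maintains the invariant
$$\operatorname{supp}\hat X_{\mathcal J}\subseteq\operatorname{supp}X_{\mathcal J},\qquad\|\hat X_{\mathcal J}-X_{\mathcal J}\|_{\max}\le\tau. \tag{6}$$
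If $\|B-X_{\mathcal J}\|_{\max}\le\zeta$, then $\mathrm{HT}_\zeta(B)$ satisfies (6) with $\tau=2\zeta$. Indeed, entries outside the support are removed, and an entry inside it is removed only if the outlier there has size at most $2\zeta$. Since $\|L+W\|_{\max}\le2\ell_{\max}\le2^K\varepsilon/2$, line 5 establishes (6).

**Lemma 4.2.** *Let $\mathcal J$ be regular, let assumption 3 hold, and let (6) hold with $\tau\ge\varepsilon$.*

*(i) The matrix $F:=Y_{\mathcal J}-\hat X_{\mathcal J}-L_{\mathcal J}$ is $\eta$-light for $\eta=\tau/(120\rho)$. In particular, $\|F\|\le\lambda/6$ for the $\lambda$ of line 7.*

*(ii) Outside an event of probability at most $2nm\,e^{-q\rho/(32m)}$ over $S$, every $U$ allowed by line 9 makes line 10 restore (6) with $\tau/2$.*

*Proof.* We have $F=(X_{\mathcal J}-\hat X_{\mathcal J})+W_{\mathcal J}$. Part (i) follows from $\frac1{128}+\frac1{2000}\le\frac1{120}$.

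Also $\|F\|_{\max}\le1.0005\tau$ and $\|F^i\|^2\le\|F\|_{\max}\,\eta m$. Line 7 sets $\lambda=6\eta\sqrt{nm}$, so Lemma 4.1 gives
$$\|R-F\|_{\max}\le0.18\tau,\qquad\|R^i\|\le\frac\tau5\sqrt{m/\rho}.$$
The matrix $R$ is determined before $S$ is drawn, and
$$(RSS'/q-R)_{it}=\frac1q\sum_{a=1}^q\sum_{u\ne t}R_{iu}S_{ua}S_{ta}.$$
Given row $t$ of $S$, this is a sum of independent signs whose squared coefficients add up to at most $\|R^i\|^2/q$. By Hoeffding's inequality [20], its absolute value exceeds $\tau/20$ with probability at most $2e^{-q\rho/(32m)}$. Exclude these $nm$ events.

Line 9 gives $\|(U-RS)S'/q\|_{\max}\le\tau/100$. Since $\hat X_{\mathcal J}+F=X_{\mathcal J}+W_{\mathcal J}$,
$$\|\hat X_{\mathcal J}+US'/q-X_{\mathcal J}\|_{\max}\le(0.0005+0.18+0.05+0.01)\tau<\tau/4.$$
Thresholding at $\tau/4$ therefore gives (6) with $\tau/2$. ∎

### 4.3. Random batches are regular

**Lemma 4.3.** *Under assumptions 1 and 2, if $c_1$ is large enough, then with probability at least $1-N^{-10}/6$ every batch is regular and satisfies*
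$$\frac m{2d}I\preceq(V^{\mathcal J})'V^{\mathcal J}\preceq\frac{3m}{2d}I. \tag{7}$$

*Proof.* If $m=d$, the claim is immediate. Otherwise each batch is a uniformly random $m$-subset of the frames.

We use the matrix Chernoff bound for sampling without replacement [21, Theorem 2.2]. Suppose that a sum is sampled from $r\times r$ positive semidefinite matrices of norm at most $\beta$, and has mean $\gamma I$. Then it lies between $\frac12\gamma I$ and $\frac32\gamma I$, except with probability $2re^{-\gamma/(12\beta)}$. Taking $\beta=\rho/d$ and $\gamma=m/d$ shows that (7) fails with probability at most $2re^{-m/(12\rho)}$.

Given (7), the column space of $L_{\mathcal J}$ is that of $P$. Its row space has the orthonormal basis $V^{\mathcal J}((V^{\mathcal J})'V^{\mathcal J})^{-1/2}$, whose squared row norms are at most $(\rho/d)(2d/m)$. So (4) holds.

The number of outliers in a row of the batch is hypergeometric, with mean at most $m/(256\rho)$. The Chernoff bound also holds without replacement [20], so this number exceeds $m/(128\rho)$ with probability at most $e^{-m/(768\rho)}$. Column fractions are unchanged. A union bound over rows and batches completes the proof. ∎

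### 4.4. Solving the ridge systems

Write $A=MM'+\lambda^2I$. Line 9 asks for $\lambda^2A^{-1}b$ to within $\tau/100$, for each column $b$ of $MS$. While (6) holds, we have $\varepsilon\le\tau\le8\ell_{\max}$ and $\|M\|_{\max}\le10\ell_{\max}$. So $\|A\|/\lambda^2$ and $\|b\|/\tau$ are bounded by a known polynomial in $N\ell_{\max}/\varepsilon$.

**Lemma 4.4.** *Let $C$ be $n\times m$ with $\|C\|_{\max}\le10\ell_{\max}$, let $\lambda$ be as in line 7, and put $A_1=CC'+\lambda^2I$. There is a preprocessing step that takes time $\tilde{\mathcal O}(nm+m^\omega)$, stores $C$ and one $m\times m$ matrix, and fails with probability at most $N^{-11}/(12K)$. If it succeeds, line 9 takes time $\tilde{\mathcal O}(nm)$ whenever (6) holds and $A_1/6\preceq A\preceq6A_1$.*

*Proof.* We use Richardson iteration. Let $B$ be positive definite and let $\gamma B^{-1}\preceq T\preceq B^{-1}$. Put $T_j=\sum_{k<j}(I-TB)^kT$. Then
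$$B^{1/2}T_jB^{1/2}=I-(I-B^{1/2}TB^{1/2})^j,$$
so $T_j$ is symmetric and
$$(1-(1-\gamma)^j)B^{-1}\preceq T_j\preceq B^{-1}. \tag{8}$$
Applying $T_j$ to a vector takes at most $j$ products with each of $B$ and $T$.

*Preprocessing.* A subsampled randomized Hadamard transform $\Phi$ with $\mathcal O((m+\log(n/\delta))\log(m/\delta))$ rows satisfies
$$\tfrac12C'C\preceq(\Phi C)'\Phi C\preceq\tfrac32C'C$$
with probability at least $1-\delta$, and $\Phi C$ takes time $\mathcal O(nm\log N)$ to compute [21, 22]. If that number of rows exceeds $n$, take $\Phi=I$. With $\delta=N^{-11}/(12K)$, compute $T=\frac12((\Phi C)'\Phi C+\lambda^2I)^{-1}$ in further time $\tilde{\mathcal O}(m^\omega)$ [23].

*Approximating $A_1^{-1}$.* Let $A_0=C'C+\lambda^2I$. Then $\frac13A_0^{-1}\preceq T\preceq A_0^{-1}$. By (8), some $j=\tilde{\mathcal O}(1)$ gives
$$0\preceq A_0^{-1}-T_j\preceq\frac{\lambda^2}{\|A_1\|}A_0^{-1}.$$
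Put $E=\lambda^{-2}(I-CT_jC')$, which can be applied to a vector in time $\tilde{\mathcal O}(nm)$. We have $A_1^{-1}=\lambda^{-2}(I-CA_0^{-1}C')$ and $CA_0^{-1}C'\preceq I$. Therefore
$$0\preceq E-A_1^{-1}\preceq I/\|A_1\|\preceq A_1^{-1}.$$

*Solving with $A$.* It follows that $\frac1{72}A^{-1}\preceq E/12\preceq A^{-1}$. Apply (8) again, with $B=A$ and with $E/12$ in place of $T$. Since $\lambda^2A^{-1}\preceq I$, after $j$ steps the error in $\lambda^2A^{-1}b$ is at most $(71/72)^j\|b\|$. So $\tilde{\mathcal O}(1)$ steps suffice for each of the $q=\tilde{\mathcal O}(1)$ columns. ∎

**Lemma 4.5.** *If $\mathcal J$ is regular and (6) and (7) hold, MINRES [24] carries out line 9 in time $\tilde{\mathcal O}(\min(\kappa,r)\,nm)$.*

*Proof.* Each step costs $\mathcal O(nm)$. After $k$ steps, the residual norm is the minimum of $\|p(A)b\|$ over polynomials $p$ of degree at most $k$ with $p(0)=1$. A residual of $\tau/100$ suffices, because $\lambda^2A^{-1}\preceq I$. So we need $|p|\le2^{-j}$ on the spectrum of $A$, for some $j=\tilde{\mathcal O}(1)$.

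The polynomial $p_0(x)=(1-x/(2\lambda^2))^j$ achieves this on $[\lambda^2,2\lambda^2]$. Call the remaining eigenvalues *large*. Each has the form $s^2+\lambda^2$, where $s>\lambda$ is a singular value of $M$. By Lemma 4.2(i) and Weyl's inequality, the corresponding singular value of $L_{\mathcal J}$ is within $s/6$ of $s$. Hence there are at most $r$ large eigenvalues. By (7), $L_{\mathcal J}$ has condition number at most $\sqrt3\kappa$, so they all lie in an interval $[a,18\kappa^2a]$ with $a>2\lambda^2$.

Multiplying $p_0$ by $1-x/a_i$ for each large eigenvalue $a_i$ gives a suitable $p$ of degree at most $j+r$.

Alternatively, multiply $p_0$ by the degree-$k$ Chebyshev polynomial of that interval, scaled to equal 1 at 0. This factor is bounded by 1 on $[0,a]$ and by $2e^{-\Omega(k/\kappa)}$ on the interval. Since $|p_0|\le(\|A\|/\lambda^2)^j$ on the spectrum, $k=\tilde{\mathcal O}(\kappa)$ suffices. ∎

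### 4.5. Proofs of the main results

**Proof of Theorem 2.1.** Condition on the event of Lemma 4.3. For (b), implement line 9 by Lemma 4.5. For (a), use Lemma 4.4 as follows.

- In the first batch $\mathcal J_1$, take $C=M$ at each stage.
- In all later batches, let $C$ be the final cleaned first batch. Preprocess it once for each of the $K$ values of $\lambda$, and reuse the results.

We check that $A_1/6\preceq A\preceq6A_1$ in the later batches. By Lemma 4.2(i), both $\|M-L_{\mathcal J}\|$ and $\|C-L_{\mathcal J_1}\|$ are at most $\lambda/6$. Put $g_{\mathcal J}(z)^2=\|L_{\mathcal J}'z\|^2+\lambda^2\|z\|^2$. By the triangle inequality,
$$\tfrac56g_{\mathcal J}(z)\le\sqrt{z'Az}\le\tfrac76g_{\mathcal J}(z),$$
and likewise for $A_1$ and $g_{\mathcal J_1}$. By (7), $g_{\mathcal J}^2$ and $g_{\mathcal J_1}^2$ are within a factor 3 of each other. The claim follows from $3(7/5)^2<6$.

Now use Lemma 4.2 inductively over batches and stages. There are at most $NK$ stages in all, and $m/\rho=\mathcal O(\log N)$. For large $c_2$, the events excluded in Lemma 4.2 have total probability at most $N^{-10}/6$. So do the failures of preprocessing. Thus, with probability at least $1-N^{-10}/2$, every batch ends with (6) for $\tau=\varepsilon$. This is (3). The matrix $\hat L-L=X-\hat X+W$ is then $\varepsilon/(120\rho)$-light and has entries of size at most $2\varepsilon$, which gives the bounds on $\hat L$.

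There are at most $2d/m$ batches. Outside line 9, a stage costs $\mathcal O(nmq)$. Implementation (a) preprocesses at most $2K$ times. Summing these costs gives both time bounds. ∎

**Proof of Theorem 2.2.** Clean one random batch $\mathcal J$ of $Y$, obtaining $\hat C=L_{\mathcal J}+F_1$. Clean one random batch $\mathcal I$ of $Y'$, of size $m_1=\min(n,\lceil c_1\rho\log N\rceil)$, obtaining $\hat D=L^{\mathcal I}+F_2$. By the previous proof, both runs succeed with probability at least $1-N^{-10}$, within the stated time.

Put $\eta=\varepsilon/(120\rho)$. Then $F_1$ and $F_2$ are $\eta$-light. So is the $m_1\times m$ matrix $F_0:=F_1^{\mathcal I}$, because regularity of $\mathcal I$ bounds the number of outliers in each of its columns. Define
$$B=\hat C^{\mathcal I}=L^{\mathcal I}_{\mathcal J}+F_0,\qquad\xi=\eta\sqrt{mm_1},\qquad Z=B'(BB'+\xi^2I)^{-1}.$$
Computing $Z$ takes time $\tilde{\mathcal O}(\rho^\omega)$. We have $\|F_0\|\le\xi$, and the SVD of $B$ shows that
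$$\|Z\|\le\frac1{2\xi},\qquad\|BZ\|\le1,\qquad\|ZB\|\le1,\qquad\|BZB-B\|\le\frac\xi2.$$

Let $T_1=P(P^{\mathcal I})^\dagger$ and $T_2=((V^{\mathcal J})')^\dagger V'$, where $\dagger$ is the pseudoinverse. By (7) for the two batches, $\|T_1\|\le\sqrt{2n/m_1}$ and $\|T_2\|\le\sqrt{2d/m}$, and $T_1L^{\mathcal I}=L=L_{\mathcal J}T_2$. Hence $L=T_1(B-F_0)T_2$.

Write $\hat C=T_1B+\Delta_1$ and $\hat D=BT_2+\Delta_2$, where $\Delta_1=F_1-T_1F_0$ and $\Delta_2=F_2-F_0T_2$. Then
$$\|\Delta_1\|\le(1+\sqrt2)\xi\sqrt{n/m_1},\qquad\|\Delta_2\|\le(1+\sqrt2)\xi\sqrt{d/m}.$$
Expanding the product,
$$\hat CZ\hat D-L=T_1(BZB-B+F_0)T_2+T_1BZ\Delta_2+\Delta_1ZBT_2+\Delta_1Z\Delta_2.$$
Its norm is at most
$$\Big[3+2\sqrt2(1+\sqrt2)+\tfrac12(1+\sqrt2)^2\Big]\eta\sqrt{nd}\le13\eta\sqrt{nd},$$
which proves the first bound.

For the second, the column space of $L_{\mathcal J}$ is that of $P$, so
$$\sigma_r(L_{\mathcal J})\sin\theta_{\max}(\hat P,P)\le\|(I-\hat P\hat P')L_{\mathcal J}\|\le\sigma_{r+1}(\hat C)+\|F_1\|\le2\eta\sqrt{nm}.$$
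Finally, $\sigma_r(L_{\mathcal J})\ge\sigma_r(L)\sqrt{m/(2d)}$ by (7). ∎

**Proof of Theorem 2.3.** The algorithm stores a constant number of batches and $\mathcal O(K)$ matrices of side $\tilde{\mathcal O}(m)$. This takes memory $\tilde{\mathcal O}(n\rho)$. In (i), the arrival order plays the role of the shuffle. In (ii), use Lemma 4.4 with $C=M$ in every batch. Lemma 4.2 needs only regularity, so the same induction and union bound apply. Each batch of $m$ frames costs $\tilde{\mathcal O}(nm+m^\omega)$. ∎

**Proof of Proposition 2.4.** Let $T$ be a vertical stack of 256 copies of $I_r$. For invertible $A$ with $\|A^{-1}b\|\le1$ and $\|c'A^{-1}\|\le1$, put
$$L=\begin{bmatrix}T\\c'A^{-1}\end{bmatrix}A\begin{bmatrix}T'&A^{-1}b\end{bmatrix}=\begin{bmatrix}TAT'&Tb\\c'T'&c'A^{-1}b\end{bmatrix}.$$
The left factor and the transpose of the right factor have rows of norm at most 1, and Gram matrices between $256I$ and $257I$. So (2) holds with $\rho=n/256\le2r$, and assumption 2 permits one outlier per row and column. Let $Y$ be $L$ with its corner entry replaced by zero. Writing $Y$ down requires no inversion, and the outlier is $-c'A^{-1}b$.

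For (i), apply this construction to $A$, $b/\kappa_0$ and $c/\kappa_0$.

For (ii), take $b=c=\mathbf 1/\sqrt r$, and compare $A=I$ with $A=I+\nu\mathbf 1\mathbf 1'$. Away from the corner, the two matrices $L$ differ by at most $\nu$ in each entry. The $Y$ of the first instance is therefore also a noisy observation of the second. The two outliers are $-1$ and $-1/(1+r\nu)$, which differ by at least $r\nu/2$. ∎
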